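# Global Convergence of Directional Newton Methods for Convex Surfaces with Non-Acute Gradients

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let $P,Q$ be differentiable convex functions of $n$ variables whose gradients never form an acute angle. The undamped gradient Newton method for the nonconvex equation $P(\mathbf x)=Q(\mathbf x)$ is proved to converge to a regular solution from every starting point that does not minimize $\min\{P,Q\}$. The same holds for a family of near-gradient directions, and the right angle cannot be replaced by any smaller one. Under Lipschitz and quadratic growth assumptions, and if $P,Q$ have a common minimizer, the number of iterations preceding quadratic convergence has a bound of sharp order, independent of $n$. With an analogous starting condition, the convergence theorem extends to systems $P_1=\dots=P_r$ in which the functions have separate variables, or their minimum grows more slowly than $\|\mathbf x\|^4$.

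*Key words and phrases.* Newton method, Global convergence, Difference of convex functions, Underdetermined systems

*Mathematics Subject Classification.* Primary 65H05, 65H10; Secondary 49M15, 90C26

## 1 Introduction

The graphs of two functions $P,Q:\mathbb R^n\to\mathbb R$ meet above the solutions of

$$f(\mathbf x):=P(\mathbf x)-Q(\mathbf x)=0. \tag{1}$$

Levin and Ben-Israel [3, Example 2] propose finding a first point of this intersection by a **directional Newton method**

$$\mathbf x^{k+1}:=\mathbf x^k+\mathbf h^k,\qquad \mathbf h^k:=-\frac{f(\mathbf x^k)}{\nabla f(\mathbf x^k)\cdot\mathbf d^k}\,\mathbf d^k . \tag{2}$$

The choice $\mathbf d^k=\nabla f(\mathbf x^k)$ gives the **gradient method**

$$\mathbf x^{k+1}:=\mathbf x^k-\frac{f(\mathbf x^k)}{\|\nabla f(\mathbf x^k)\|^2}\,\nabla f(\mathbf x^k). \tag{3}$$

Its convergence is proved in [3, Theorem 1] under the condition

$$2M\,|f(\mathbf x^0)|\le\|\nabla f(\mathbf x^0)\|^2, \tag{4}$$

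where $M$ bounds the Hessian of $f$. Thus $\mathbf x^0$ must already be close to the intersection being sought. For which pairs of surfaces can (4) be dropped?

Convexity of both surfaces is not enough: $x^3-2x+2$ is a difference of convex functions, and its Newton iteration has the attracting cycle $\{0,1\}$. We show that it suffices to add two assumptions:

- the gradients never form an acute angle,
$$\nabla P(\mathbf x)\cdot\nabla Q(\mathbf x)\le0\qquad\text{for all }\mathbf x; \tag{5}$$
- $\mathbf x^0$ is not a global minimizer of the **height**
$$H(\mathbf x):=\min\{P(\mathbf x),Q(\mathbf x)\}. \tag{6}$$

This is Theorem 1. It needs no damping and no growth or Lipschitz condition, and $f$ may have critical points. It covers, for instance, the diagonal equations $\sum a_ix_i^{p_i}=1$, see Corollary 1. Example 1 shows that the right angle in (5) is sharp.

The number of iterations is estimated, under further assumptions, in § 4. Systems of equations are treated in § 5.

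The closest earlier results are two special cases of (5). Polyak [5] treated convex $f$, which is the case of constant $Q$. For $n=1$, Thorlund-Petersen [7] characterized the increasing functions on an interval for which Newton's method converges globally. His class contains the sums of an increasing convex and an increasing concave function. For nonconvex $f$ in $n$ variables, convergence of full steps is known near the solution set, see e.g. [2], [3]. The global theorem of Polyak and Tremba [6] uses damped steps, and assumes that $\nabla f$ is Lipschitz and bounded away from $\mathbf 0$. The classical global theorem for systems [4, § 13.3] concerns square convex systems with nonnegative inverse Jacobians.

Polyak's proof shows that each step approaches a fixed zero. This fails under (5): for $1+x_1^2=x_2^2$, the steps taken near the origin are arbitrarily long. We show instead that the height never decreases (Lemma 1). The main difficulty is to prove that it cannot increase to infinity.

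**Notation:** Norms are Euclidean. All convex functions are finite and differentiable, hence continuously differentiable. We write $m_k:=H(\mathbf x^k)$. An iteration stops if it hits a solution, and rates of convergence refer to the case where it does not stop.

## 2 The geometry of one step

By [3, Lemma 1], a directional Newton step for (1) leads to a point above which the tangent hyperplanes of the two surfaces meet. Denote their common height there by $\ell$. The steps studied here combine a descent on the upper surface with an ascent on the lower one.

Let $U,L$ be convex. We call $\mathbf x^+=\mathbf x+\mathbf h$ a **balancing step** for $(U,L)$, with coefficients $\alpha,\beta>0$ and level $\ell$, if

$$\nabla U(\mathbf x)\cdot\nabla L(\mathbf x)\le0, \tag{7a}$$

$$\mathbf h=-\alpha\nabla U(\mathbf x)+\beta\nabla L(\mathbf x), \tag{7b}$$

$$U(\mathbf x)+\nabla U(\mathbf x)\cdot\mathbf h=\ell=L(\mathbf x)+\nabla L(\mathbf x)\cdot\mathbf h. \tag{7c}$$

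The point reached by the descent alone is denoted by $\mathbf y:=\mathbf x-\alpha\nabla U(\mathbf x)$.

**Lemma 1.** *A balancing step satisfies*

$$\beta\|\nabla L(\mathbf x)\|^2\le\ell-L(\mathbf x), \tag{8a}$$

$$\alpha\|\nabla U(\mathbf x)\|^2\le U(\mathbf x)-\ell, \tag{8b}$$

$$\|\mathbf x^+-\mathbf y\|^2\le\beta\,(\ell-L(\mathbf x)). \tag{8c}$$

*In particular $L(\mathbf x)\le\ell\le U(\mathbf x)$. Moreover, $U(\mathbf x^+)\ge\ell$ and $L(\mathbf x^+)\ge\ell$.*

*Proof.* Substituting (7b) in (7c), and using (7a), gives (8a) and (8b). Multiplying (8a) by $\beta$ gives (8c). The last claim holds because a convex function lies above its tangents. □

Convexity of $U$ and (8b) give Polyak's inequality [5]: for every $\mathbf w$,

$$\begin{aligned}\|\mathbf y-\mathbf w\|^2&\le\|\mathbf x-\mathbf w\|^2-2\alpha\,(U(\mathbf x)-U(\mathbf w))+\alpha\,(U(\mathbf x)-\ell)\\&=\|\mathbf x-\mathbf w\|^2-\alpha\,(U(\mathbf x)-\ell)-2\alpha\,(\ell-U(\mathbf w)).\end{aligned} \tag{9}$$

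This is a gain in squared distance, whereas the ascent may cost its full length in distance. The next lemma makes the two comparable. When the level rises, the comparison point $\mathbf w$ can be moved towards $\mathbf x$. Moving comparison points are used for another purpose, the last iterate of subgradient methods, by Zamani and Glineur [8].

**Lemma 2.** *Let $U$ be convex, $\alpha>0$, $\mathbf y=\mathbf x-\alpha\nabla U(\mathbf x)$, and let $\ell$ satisfy (8b). Suppose that $U(\mathbf z)\le m\le\ell$ and $m<U(\mathbf x)$. Then the segment $[\mathbf z,\mathbf x]$ contains a point $\mathbf z^+$ such that $U(\mathbf z^+)\le\ell$ and, for $0\le t\le2$,*

$$\Big(\|\mathbf y-\mathbf z^+\|+\sqrt{t\,\alpha(\ell-m)}\Big)^2\le\|\mathbf x-\mathbf z\|^2-\Big(1-\frac t2\Big)\,\alpha\,(U(\mathbf x)-m). \tag{10}$$

*Proof.* Since $U(\mathbf z)<U(\mathbf x)$ we have $\nabla U(\mathbf x)\ne\mathbf 0$, so $\ell<U(\mathbf x)$ by (8b). Put

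$$\theta:=\frac{\ell-m}{U(\mathbf x)-m}\in[0,1),\qquad \sigma:=\sqrt{\alpha\,(U(\mathbf x)-m)},\qquad D:=\|\mathbf x-\mathbf z\|,$$

and $\mathbf z^+:=\mathbf z+\theta(\mathbf x-\mathbf z)$. Then $U(\mathbf z^+)\le\ell$ by convexity, and (9) gives

$$\|\mathbf y-\mathbf z^+\|^2\le(1-\theta)\big[(1-\theta)D^2-\sigma^2\big].$$

Also $t\,\alpha(\ell-m)=2\theta\cdot t\sigma^2/2$. By the Cauchy–Schwarz inequality, the left side of (10) is at most

$$\big[(1-\theta)+2\theta\big]\Big[(1-\theta)D^2-\sigma^2+\frac t2\sigma^2\Big]=(1-\theta^2)D^2-(1+\theta)\Big(1-\frac t2\Big)\sigma^2,$$

proving (10). □

The last lemma will give convergence once the height is known to be bounded.

**Lemma 3.** *Consider a balancing step with $\frac12\le\beta/\alpha\le2$ and $L(\mathbf x)\ge m$. Let $\mathbf z$, $\delta>0$ and $C\ge0$ satisfy*

$$\min\{U(\mathbf z),L(\mathbf z)\}\le m-\delta,\qquad U(\mathbf z)\le m+C.$$

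*Put $R:=\|\mathbf x-\mathbf z\|$ and $\varepsilon:=\ell-L(\mathbf x)$. Then $R>0$ and*

$$\|\mathbf x^+-\mathbf z\|+\frac{\alpha\delta}{2R}\le(1+K\varepsilon)\,R,\qquad K:=\frac{2(C+\delta)}{\delta^2}. \tag{11}$$

*Proof.* We have $R>0$ because $U(\mathbf x)\ge L(\mathbf x)\ge m$.

If $U(\mathbf z)\le m-\delta$, then (9) and (8c) give

$$\|\mathbf y-\mathbf z\|\le\sqrt{R^2-2\alpha\delta}\le R-\frac{\alpha\delta}R,\qquad \|\mathbf x^+-\mathbf y\|\le\sqrt{2\alpha\varepsilon}\le\frac{\alpha\delta}{2R}+\frac{R\varepsilon}\delta ,$$

and (11) follows.

If $L(\mathbf z)\le m-\delta$, then $\|\nabla L(\mathbf x)\|\ge\delta/R$ by convexity. Hence, by (8a),

$$\|\mathbf x^+-\mathbf y\|\le\frac{R\varepsilon}\delta,\qquad\alpha\le2\beta\le\frac{2R^2\varepsilon}{\delta^2}.$$

By (9), $\|\mathbf y-\mathbf z\|\le R+\alpha C/R$. The left side of (11) is therefore at most

$$R+\Big(C+\frac\delta2\Big)\frac{2R\varepsilon}{\delta^2}+\frac{R\varepsilon}\delta=(1+K\varepsilon)R.\qquad\square$$

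## 3 Global convergence along gradient and near gradient directions

Fix $1\le\rho<2$, and consider (2) with any directions

$$\mathbf d^k=\nabla P(\mathbf x^k)-\tau_k\nabla Q(\mathbf x^k),\qquad 1/\rho\le\tau_k\le\rho. \tag{12}$$

The gradient method (3) is the case $\rho=1$.

**Theorem 1.** *Let $P,Q$ be convex functions satisfying (5), and let $\mathbf x^0$ be any point that is not a global minimizer of $H$. Consider the iteration (2) with the directions (12). Then:*

*(a) All iterates are well defined, and $m_0\le m_1\le m_2\le\cdots$.*

*(b) $\sum_k\|\mathbf h^k\|<\infty$, and $\mathbf x^k$ converges to a zero $\mathbf x^*$ of $f$.*

*(c) $\nabla f(\mathbf x^*)\ne\mathbf 0$.*

*(d) The convergence is superlinear. It is quadratic if $\nabla f$ is Lipschitz near $\mathbf x^*$.*

**Note.** The condition on $\mathbf x^0$ cannot be omitted. For $1+x_1^2=x_2^2$, the minimizers of $H$ form the line $x_2=0$. This line is invariant under the iteration and contains no solution.

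*Proof.* The assumptions and the steps allowed by (12) are symmetric in $P,Q$. We may therefore fix $\mathbf z$, $\delta>0$ and $C\ge0$ such that

$$Q(\mathbf z)\le m_0-\delta,\qquad P(\mathbf z)\le m_0+C. \tag{13}$$

**Part 1. Proof of claim (a).**

Expanding the products and using (5), we have at every point, for $\mathbf d$ as in (12),

$$\|\nabla f\|^2\ge\|\nabla P\|^2+\|\nabla Q\|^2,\qquad\nabla f\cdot\mathbf d\ge\frac1\rho\|\nabla f\|^2,\qquad\|\mathbf d\|\le\rho\|\nabla f\|. \tag{14}$$

If $H(\mathbf x)\ge m_0$ then $\mathbf x$ does not minimize $Q$, by (13). Thus

$$H(\mathbf x)\ge m_0\quad\Longrightarrow\quad\nabla f(\mathbf x)\ne\mathbf 0. \tag{15}$$

Suppose that $m_k\ge m_0$ and $f(\mathbf x^k)\ne0$. Then $\mathbf h^k$ is defined, by (14) and (15). It is a balancing step for $(U,L)=(P,Q)$ if $f(\mathbf x^k)>0$, and for $(U,L)=(Q,P)$ if $f(\mathbf x^k)<0$. In both cases

$$L(\mathbf x^k)=m_k<U(\mathbf x^k),\qquad 1/\rho\le\beta_k/\alpha_k\le\rho .$$

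Lemma 1 gives $m_k\le\ell_k\le m_{k+1}$, and (a) follows by induction. If the iteration stops, (b) and (c) are clear from (15), so assume that it does not.

**Part 2. Proof that the sequence $\{m_k\}$ is bounded.**

Suppose that $m_k\to\infty$. Then the increasing closed convex sets

$$S_k:=\{\mathbf x:\ P(\mathbf x)\le m_k,\ Q(\mathbf x)\le m_k\}$$

are nonempty from some index $k_0$ on. For $k\ge k_0$ let $D_k:=\operatorname{dist}(\mathbf x^k,S_k)$ and $a_k:=\sqrt{\alpha_k(\ell_k-m_k)}$. By (8c),

$$\|\mathbf x^{k+1}-\mathbf y^k\|\le\sqrt\rho\;a_k. \tag{16}$$

Apply Lemma 2, with $m=m_k$, to the point of $S_k$ nearest to $\mathbf x^k$. Since $L\le m_k$ at both ends of the segment, the resulting point $\mathbf z^+$ lies in $S_{k+1}$. Therefore

$$\begin{aligned}D_{k+1}&\le\|\mathbf y^k-\mathbf z^+\|+\sqrt\rho\;a_k,&&\text{by (16)},\\&\le D_k-(\sqrt2-\sqrt\rho)\,a_k,&&\text{by (10) with }t=2.\end{aligned} \tag{17}$$

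Since $\rho<2$, it follows that $\sum a_k<\infty$.

For a fixed $\mathbf w\in S_{k_0}$, (9) gives $\|\mathbf y^k-\mathbf w\|\le\|\mathbf x^k-\mathbf w\|$, and so

$$\|\mathbf x^{k+1}-\mathbf w\|\le\|\mathbf x^k-\mathbf w\|+\sqrt\rho\;a_k. \tag{18}$$

Hence $\{\mathbf x^k\}$ is bounded, contradicting $H(\mathbf x^k)\to\infty$.

**Part 3. Proof of claims (b) and (c).**

By Part 2, the numbers $\varepsilon_k:=\ell_k-m_k\le m_{k+1}-m_k$ have a finite sum $E$. By (13), Lemma 3 applies at every step with $m=m_0$ and the same constant $K$. It gives first

$$R_k:=\|\mathbf x^k-\mathbf z\|\le\bar R:=R_0\,e^{KE},$$

and then, on summing (11),

$$\frac\delta{2\bar R}\sum_k\alpha_k\le R_0+K\bar RE<\infty .$$

The gradients of $P,Q$ are bounded along the iterates, and $\beta_k\le2\alpha_k$. Hence $\sum\|\mathbf h^k\|<\infty$, and $\mathbf x^k$ has a limit $\mathbf x^*$. It is a zero because $f(\mathbf x^k)=-\nabla f(\mathbf x^k)\cdot\mathbf h^k\to0$. Claim (c) follows from (15).

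**Part 4. Proof of claim (d).**

By (14) and (c), $\|\mathbf h^{k+1}\|=O(|f(\mathbf x^{k+1})|)$. Moreover

$$f(\mathbf x^{k+1})=f(\mathbf x^{k+1})-f(\mathbf x^k)-\nabla f(\mathbf x^k)\cdot\mathbf h^k$$

is $o(\|\mathbf h^k\|)$, and is $O(\|\mathbf h^k\|^2)$ in the Lipschitz case. The same estimates hold for $\|\mathbf h^{k+1}\|$. They imply $\|\mathbf x^k-\mathbf x^*\|/\|\mathbf h^k\|\to1$, proving (d). □

**Corollary 1.** *The gradient method (3) converges to a regular solution in each of the following cases.*

*(a) The equation $\sum_i a_ix_i^{p_i}=1$, with real $a_i$ and integers $p_i\ge2$, from every point at which at least one term is positive.*

*(b) Equation (1) with $P$ convex and nondecreasing in each variable and $Q$ convex and nonincreasing in each variable, from every point at which both gradients are nonzero.*

*(c) The equation $P(\mathbf u)=Q(\mathbf v)$ in separate variables, with $P,Q$ convex and not constant on any open set, from every point outside two proper affine subspaces.*

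*(d) The equation $\sum_jc_j\exp(\mathbf a_j\cdot\mathbf x)=0$, where the $c_j$ take both signs, all $\mathbf a_j\ne\mathbf 0$, and $\mathbf a_i\cdot\mathbf a_j\le0$ whenever $c_ic_j<0$, from every point outside two proper affine subspaces.*

*Proof.* In (a) take $P=\sum\max\{a_ix_i^{p_i},0\}$ and $Q=1+\sum\max\{-a_ix_i^{p_i},0\}$. Their gradients have disjoint supports, and $H(\mathbf x^0)>0=H(\mathbf 0)$.

In (d) split the sum according to the signs of the $c_j$. Then (5) holds in (b)–(d), and a minimizer of $H$ minimizes $P$ or $Q$. In (c) and (d), the minimizers of each function form a convex set without interior, which lies in a proper affine subspace. □

After a rotation, case (c) includes the indefinite quadratic equations.

**Example 1. (The right angle is sharp)** Let $0<\epsilon<\frac12$. Take a piecewise linear function with slope $-\epsilon^2$ to the left, and slope $1$ to the right, of the point $-1+2\epsilon^2/(1+\epsilon^2)$. Rounding its corner within a compact part of $(-1,0)$ gives a smooth convex $\varphi$ with $\varphi(1)-\varphi(-1)=2(1-\epsilon^2)$. Let

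$$P(u,v)=\varphi(u)+\epsilon v,\qquad Q(u,v)=\varphi(-u)+\epsilon v .$$

Here $H$ has no minimizer. At each point, one of $\varphi'(u),\varphi'(-u)$ equals $1$ and the other is at least $-\epsilon^2$. Hence

$$\nabla P\cdot\nabla Q\le2\epsilon^2\le2\epsilon\,\|\nabla P\|\,\|\nabla Q\|,$$

so the angle between the gradients is everywhere at least $\arccos2\epsilon$.

However, $f$ is an odd function of $u$ alone, equal to $(1-\epsilon^2)(u+1)$ for $u\ge1$. From every starting point with $|u|\ge1$, the method (3) falls into the cycle $u=\pm1$. □

**Example 2.** Theorem 1 fails for the other direction studied in [3], the coordinate along which the gradient has maximal modulus. For $\|\mathbf x\|^2=1$ in $\mathbb R^5$, that method cycles between the points $(\pm15,13,13,13,13)$. □

## 4 The number of iterations

In this section we consider the gradient method (3), for which

$$\alpha_k=\beta_k=\gamma_k:=\frac{|f(\mathbf x^k)|}{\|\nabla f(\mathbf x^k)\|^2},\qquad\|\mathbf h^k\|^2=\gamma_k\,|f(\mathbf x^k)| .$$

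The inequalities (17) and (18) hold from any index $k_0$ with $S_{k_0}\ne\emptyset$. Using $t=1$ instead of $t=2$ in (17), we also get

$$D_{k+1}^2\le D_k^2-\tfrac12\|\mathbf h^k\|^2. \tag{19}$$

This yields an estimate of the same order as Polyak's for convex functions.

**Corollary 2.** *Let the assumptions of Theorem 1 hold, and let $S_0\ne\emptyset$. Then the iterates of (3) stay in the ball $\|\mathbf x-\mathbf x^0\|\le5D_0$. If $\|\nabla f\|\le G$ in this ball, then*

$$\min_{k<N}|f(\mathbf x^k)|\le G\,D_0\sqrt{2/N},\qquad N=1,2,\dots$$

*Proof.* By (17), $\sum a_k\le(1+\sqrt2)D_0$. Taking for $\mathbf w$ in (18) the point of $S_0$ nearest to $\mathbf x^0$ gives $\|\mathbf x^k-\mathbf x^0\|\le(3+\sqrt2)D_0$. By (19), $\sum\|\mathbf h^k\|^2\le2D_0^2$, and $|f(\mathbf x^k)|\le G\|\mathbf h^k\|$. □

We next bound the time needed to reach the region (4). A convex function $W$ that attains its minimum has **quadratic growth** $\mu>0$ if

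$$W(\mathbf x)-\min W\ge\mu\operatorname{dist}(\mathbf x,\operatorname{argmin}W)^2\qquad\text{for all }\mathbf x .$$

**Theorem 2.** *Let $P,Q$ be convex functions satisfying (5), with a common minimizer $\bar{\mathbf x}$, normalized so that $Q(\bar{\mathbf x})=0\le c:=P(\bar{\mathbf x})$. Assume that $Q$ and $V:=\max\{P,Q\}$ have quadratic growth $\mu$ (here $V$ need not be differentiable), and that $\nabla f$ has Lipschitz constant $M\ge\mu$. Let $m_0>0$, and put*

$$\kappa:=\frac M\mu,\qquad\eta:=1+\|\mathbf x^0-\bar{\mathbf x}\|\sqrt{\frac\mu{m_0}}+\frac c{m_0}.$$

*Then there is an index*

$$N\le21\,\kappa\log(34\,\kappa\eta) \tag{20}$$

*such that the iterates of (3) satisfy $M\gamma_{N+j}\le4^{-2^j}$ for $j=0,1,\dots$*

*Proof.* We have

$$|f(\mathbf x^{k+1})|\le\tfrac M2\|\mathbf h^k\|^2,\qquad\|\nabla f(\mathbf x^{k+1})\|\ge(1-M\gamma_k)\|\nabla f(\mathbf x^k)\| .$$

Therefore $M\gamma_k\le\frac14$ implies $M\gamma_{k+1}\le(M\gamma_k)^2$. It suffices to prove (20) for any $N$ such that $M\gamma_k>\frac14$ for all $k<N$.

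Convexity and quadratic growth give $\|\nabla Q\|^2\ge\mu Q$. Hence, by (14),

$$\|\nabla f(\mathbf x^k)\|^2\ge\|\nabla Q(\mathbf x^k)\|^2\ge\mu m_k\ge\mu m_0. \tag{21}$$

Let $R_k:=\|\mathbf x^k-\bar{\mathbf x}\|$ and $s:=c/\sqrt{\mu m_0}$, and let $p$ be the number of indices $k<N$ with $m_k<c$.

**Part 1. Proof that**

$$p\le1+5\kappa\log\eta,\qquad R_p\le2R_0+6s. \tag{22}$$

We may assume $p\ge1$. For $k<p$ the lower function is $Q$, so (8a) and (21) give $m_{k+1}\ge(1+\frac1{4\kappa})m_k$. Since $m_{p-1}<c$, the first inequality follows.

The steps $k\le p-2$ raise the height by less than $c$ in total. By (8a) and (21), they satisfy

$$\sum\gamma_k\le\frac c{\mu m_0},\qquad\sum\|\mathbf x^{k+1}-\mathbf y^k\|\le s .$$

By (9), $R_{k+1}\le\sqrt{R_k^2+2c\gamma_k}+\|\mathbf x^{k+1}-\mathbf y^k\|$. Induction gives

$$R_{p-1}\le\sqrt{R_0^2+2s^2}+s\le R_0+(1+\sqrt2)s .$$

At $\mathbf x^{p-1}$ we have $0<f\le c+\|\nabla P\|R_{p-1}$. Thus $\|\mathbf h^{p-1}\|\le s+R_{p-1}$, by (14) and (21), proving (22).

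**Part 2. The steps $p\le k<N$.**

If there are no such steps, (22) suffices. Otherwise $m_k\ge c=\min V$ for these $k$, so $\bar{\mathbf x}\in S_k$ and $D_p\le R_p$.

Since $V(\mathbf x^k)-m_k=|f(\mathbf x^k)|$, we reach $S_k$ by going the fraction $|f(\mathbf x^k)|/(V(\mathbf x^k)-c)\le1$ of the way from $\mathbf x^k$ to the nearest minimizer of $V$. By quadratic growth,

$$D_k^2\le\frac{|f(\mathbf x^k)|^2}{\mu\,(V(\mathbf x^k)-c)}\le\frac{|f(\mathbf x^k)|}\mu .$$

Hence $\|\mathbf h^k\|^2\ge D_k^2/(4\kappa)$, and (19) gives $D_{k+1}^2\le(1-\frac1{8\kappa})D_k^2$.

On the other hand, (19) and (21) give $2D_k^2\ge\|\mathbf h^k\|^2\ge\mu m_0/(16M^2)$. Taking $k=N-1$,

$$N-p\le1+8\kappa\log\frac{32M^2R_p^2}{\mu m_0}\le1+16\,\kappa\log(34\,\kappa\eta),\quad\text{by (22)}.$$

Adding the bound on $p$ proves (20). □

**Example 3. (The order of (20) is sharp)** Let $P=1+u^2$ and $Q=v^2/b$, with $b\ge1$. Theorem 2 applies with $M=2$, $\mu=1/(2b)$ and $\kappa=4b$. In the region

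$$\tfrac12\le|u|\le\tfrac23,\qquad0<v\le0.1,$$

we have $\frac34\le\gamma\le\frac54$, so that (4) fails, and the iteration is

$$|u^+|=(2\gamma-1)|u|,\qquad v^+=(1+2\gamma/b)\,v .$$

Moreover $|u^+|>\frac23$ if $|u|=\frac12$, and $|u^+|<\frac12$ if $|u|=\frac23$.

Fix $v^0=\epsilon<0.1$. The intermediate value theorem gives nested intervals of values $u^0$, the $k$-th of which is mapped by $u^0\mapsto|u^k|$ onto $[\frac12,\frac23]$, for as long as $\epsilon(1+2.5/b)^k\le0.1$. Some orbit therefore violates (4) for all $k\le0.1\,\kappa\log(0.1/\epsilon)$. Since $\eta\le3b/\epsilon^2$, this matches (20) up to an absolute constant as $\epsilon\to0$. □

## 5 Systems of equations

The graphs of $r\ge2$ functions meet above the solutions of

$$P_1(\mathbf x)=P_2(\mathbf x)=\dots=P_r(\mathbf x). \tag{23}$$

Let $\mathbf f:=(P_1-P_r,\dots,P_{r-1}-P_r)$, with Jacobian matrix $J_{\mathbf f}$. The analog of (3) is Ben-Israel's iteration [1] with the Moore–Penrose inverse,

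$$\mathbf x^{k+1}:=\mathbf x^k-J_{\mathbf f}(\mathbf x^k)^\dagger\,\mathbf f(\mathbf x^k). \tag{24}$$

The height is now $H:=\min_iP_i$.

**Theorem 3.** *Let $P_1,\dots,P_r$ be convex, with $\nabla P_i(\mathbf x)\cdot\nabla P_j(\mathbf x)\le0$ for all $\mathbf x$ and all $i\ne j$. Assume that at some point $\mathbf z$, at least $r-1$ of the values $P_i(\mathbf z)$ are smaller than $H(\mathbf x^0)$. Assume also one of the following:*

*(i) $\limsup_{\|\mathbf x\|\to\infty}H(\mathbf x)/\|\mathbf x\|^4\le0$;*

*(ii) the variables are separate: $\mathbf x=(\mathbf u_1,\dots,\mathbf u_r)$, and $P_i$ depends only on $\mathbf u_i$.*

*Then the steps of (24) have finite total length, and the iterates converge to a solution of (23) at which $J_{\mathbf f}$ has full row rank. The convergence is superlinear, and it is quadratic if $J_{\mathbf f}$ is Lipschitz near the limit.*

*Proof.* Fix $\delta>0$ and $C\ge0$ such that $r-1$ of the values $P_i(\mathbf z)$ are at most $m_0-\delta$, and all are at most $m_0+C$.

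**Part 1. Proof that each step is a balancing step.**

For a nonzero vector $\boldsymbol\lambda\in\mathbb R^r$ with $\sum\lambda_i=0$, put

$$I:=\{i:\lambda_i>0\},\qquad\alpha:=\sum_{i\in I}\lambda_i,\qquad U:=\frac1\alpha\sum_{i\in I}\lambda_iP_i,\qquad L:=\frac1\alpha\sum_{j\notin I}|\lambda_j|P_j .$$

The functions $U,L$ are averages over disjoint sets of indices. Hence

$$\nabla U\cdot\nabla L\le0,\qquad\min\{U(\mathbf z),L(\mathbf z)\}\le m_0-\delta,\qquad U(\mathbf z)\le m_0+C. \tag{25}$$

If $H(\mathbf x)\ge m_0$, one of $\nabla U(\mathbf x),\nabla L(\mathbf x)$ is therefore nonzero, and so is $\sum\lambda_i\nabla P_i=\alpha(\nabla U-\nabla L)$. Thus $J_{\mathbf f}$ has full row rank wherever $H\ge m_0$.

At such a point, unless it solves (23), the step (24) has the form $\mathbf h=-\sum\lambda_i\nabla P_i$ with $\boldsymbol\lambda$ as above, and

$$P_i(\mathbf x)+\nabla P_i(\mathbf x)\cdot\mathbf h=\ell,\qquad i=1,\dots,r, \tag{26}$$

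for some $\ell$. It is a balancing step for $(U,L)$ with $\beta=\alpha$. By Lemma 1, (26) and convexity,

$$m_k\le L(\mathbf x^k)\le\ell_k\le m_{k+1}.$$

If $\{m_k\}$ is bounded, then (25) allows Lemma 3 to be used at every step. Parts 3 and 4 of the proof of Theorem 1 then give all the conclusions, $J_{\mathbf f}^\dagger$ being bounded near the limit.

It remains to exclude $m_k\to\infty$. In that case $R_k:=\|\mathbf x^k-\mathbf z\|\to\infty$, and we consider only those $k$ for which $m_k>\nu:=\max_iP_i(\mathbf z)$.

**Part 2. Case (i).**

By (9), (8c) and the Cauchy–Schwarz inequality,

$$\begin{aligned}R_{k+1}&\le\sqrt{R_k^2-2\alpha_k(\ell_k-\nu)}+\sqrt{\alpha_k(\ell_k-m_k)}\\&\le R_k\Big(1+\frac{\ell_k-m_k}{2(\ell_k-\nu)}\Big)^{1/2}\le R_k\Big(\frac{\ell_k-\nu}{m_k-\nu}\Big)^{1/4},\end{aligned}$$

where we used $1+t/2\le(1-t)^{-1/2}$ for $0\le t<1$. Thus $R_k^4/(m_k-\nu)$ is nonincreasing, contradicting (i).

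**Part 3. Case (ii).**

Consider one step, omitting the index $k$. Let $D_i$ be the distance from $\mathbf u_i$ to $\{P_i\le m\}$, and let $D_i^+$ be the corresponding distance at the next iterate. By (26),

$$\lambda_i\|\nabla P_i\|^2=P_i-\ell,$$

and all the gradients are nonzero since $m>\nu$.

For $i\in I$ put $a_i:=\sqrt{\lambda_i(\ell-m)}$. Lemma 2 with $t=2$, applied in the variables $\mathbf u_i$, gives

$$D_i^+\le D_i-\sqrt2\,a_i,\qquad i\in I. \tag{27a}$$

For $j\notin I$ we have $P_j(\mathbf u_j)\le\ell$, so $D_j^+$ is at most the length of the step in $\mathbf u_j$:

$$(D_j^+)^2\le|\lambda_j|(\ell-m),\qquad j\notin I. \tag{27b}$$

The right sides of (27b) add up to $\sum_{i\in I}a_i^2$. We can therefore pass from $(D_1,\dots,D_r)$ to a vector dominating $(D_1^+,\dots,D_r^+)$ by making one move for each $i\in I$. The move lowers $D_i$ by $\sqrt2\,a_i$, and distributes the amount $a_i^2$ among the squares $D_j^2$, $j\notin I$.

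We claim that each move lowers the increasing function

$$\Phi:=\sum_{T\subset\{1,\dots,r\}}3^{|T|}\Big(\sum_{j\in T}D_j^2\Big)^{1/2}$$

by at least $a_i$. Assume $a_i>0$. Pair each $T\not\ni i$ with $T\cup\{i\}$, and let $B:=\sum_{j\in T}D_j^2$ before the move. The square root for $T$ rises by at most $a_i^2/\sqrt{B+a_i^2}$.

By (27a), $D_i\ge\sqrt2\,a_i$. So the sum of squares for $T\cup\{i\}$ falls by at least $2\sqrt2\,a_iD_i-3a_i^2\ge a_iD_i/\sqrt2$, and its square root falls by at least

$$\frac{a_iD_i}{2\sqrt2\,\sqrt{B+D_i^2}}\ge\frac{a_i^2}{2\sqrt2\,\sqrt{B+a_i^2}} .$$

Since $3>2\sqrt2$, no pair contributes an increase to $\Phi$. The pair $\emptyset,\{i\}$ contributes the decrease $3\sqrt2\,a_i$, proving the claim.

Consequently the $a_i$ have a finite sum over all steps. By (9) and (8c), $R_{k+1}\le R_k+\sum_{i\in I}a_i$. So $\{R_k\}$ is bounded, a contradiction. □

**Remark.** For $r=2$, Theorem 1 shows that neither (i) nor (ii) is needed. We do not know whether they can both be dropped for $r\ge3$.

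**Example 4. (Equalizing costs in a network)** Let node $i$ of a connected graph carry the load $b_i$. Associate with each edge one unknown transfer $x_{ij}=-x_{ji}$, and let the cost at node $i$ be

$$P_i(\mathbf x):=\varphi_i\Big(b_i+\sum_jx_{ij}\Big).$$

Suppose that each $\varphi_i$ is positive and convex, tends to $0$ at $-\infty$, and is $o(t^4)$ at $+\infty$. Then $\nabla P_i\cdot\nabla P_j$ equals $-\varphi_i'\varphi_j'\le0$ for adjacent nodes, and vanishes for other pairs of distinct nodes. Sending enough load to one node makes all the other costs arbitrarily small. By Theorem 3, the undamped iteration (24) equalizes the costs from every starting point. □
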